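\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue,urlcolor=black]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem*{definition}{Definition}

\title{Polynomials of structured random matrices:\\ a proof of stability by counting dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

Abstract:
We prove that matrix polynomials preserve the Bernard--Hruza axioms for structured random matrices, including the bound $\mathcal O(N^{2-r-n})$ on cumulants of $n$ entries forming $r$ disjoint cycles. The proof compares the dimensions of two subspaces in the cycle space of a graph. Bounds are understood uniformly in the indices, and the continuity axiom is read either at distinct indices or with a sum over cyclic orderings at repeated ones. For entry-wise polynomial operations we prove the same bound for cycles without repeated indices and without non-linearly transformed diagonal entries. Counterexamples show that neither restriction can be dropped.

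\vskip 0.5 truecm

Bernard and Hruza introduced a class of structured random matrices in \cite{BH24}. In \cite{BH25} they strengthened its fourth axiom and stated that the resulting class is stable under two kinds of non-linear operations. Their argument for matrix polynomials starts from the non-crossing partitions that dominate a single cycle and connects different cycles through three moves. As they point out, it depends on the unproved claim that these moves produce all leading terms and that no other term is larger. We know of no later proof. Here we bound all terms at once by linear algebra, so that moves, non-crossing partitions and the single-cycle results of \cite{BH24} are not needed. We work with the following form of the axioms.

\begin{definition}[Axioms of structured random matrix ensembles \cite{BH25}]
Let $M$ be a random hermitian $N\times N$ matrix whose entries have moments of all orders, and write $C_n$ for joint cumulants. A \emph{cycle} is a list $M_{i_1i_2},M_{i_2i_3},\dots,M_{i_ni_1}$. It is \emph{simple} if $i_1,\dots,i_n$ are distinct. We require the following as $N\to\infty$, for each fixed $n$ and uniformly in the indices.
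\begin{enumerate}
\item[(i)] $D^\dag MD$ has the law of $M$ for every diagonal unitary matrix $D$.
\item[(ii)] The cumulant of any cycle of $n$ entries is $\mathcal O(N^{1-n})$.
\item[(iii)] There is a function $g_n$, continuous on all of $[0,1]^n$, coinciding points included, such that for simple cycles
\[
N^{n-1}C_n[M_{i_1i_2},\dots,M_{i_ni_1}]=g_n(i_1/N,\dots,i_n/N)+o(1).
\]
\item[(iv)] If $n$ entries form $r$ cycles, simple or not, and no two of these cycles share an index, their joint cumulant is $\mathcal O(N^{2-r-n})$.
\end{enumerate}
\end{definition}

The scaling in (iv) has to be read as an upper bound, since for the Gaussian unitary ensemble (GUE) these cumulants vanish when $r\geq2$. Axiom (ii) is the case $r=1$.

The functions $g_n$ are the local free cumulants. The continuity ``at coinciding indices'' asked for in \cite{BH25} can also be taken to mean that they describe cycles with repeated indices. The entries of such a cycle may close up in several orders, which leads to the stronger condition
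\begin{equation}\label{eq:strong}
N^{n-1}C_n[M_{a_1b_1},\dots,M_{a_nb_n}]
=\sum_{\tau}g_n\Big(\frac{a_1}N,\frac{a_{\tau(1)}}N,\dots,\frac{a_{\tau^{n-1}(1)}}N\Big)\prod_{l=1}^n\delta_{b_l,a_{\tau(l)}}+o(1),
\end{equation}
uniformly in all indices, where $\tau$ runs over the permutations of $\{1,\dots,n\}$ with a single orbit. We treat both readings. The sum over $\tau$ cannot be omitted: the condition without it holds for the GUE and fails for its square, as we check at the end of the note.

Our main result is Proposition 1 of \cite{BH25}.

\begin{proposition}[Matrix polynomials]\label{Prop1}
If $M$ satisfies (i)--(iv), so does $P(M)$ for every real polynomial $P$. The bounds (ii) and (iv) remain true when each entry is taken from a different polynomial in $M$. If $M$ also satisfies Eq.~\eqref{eq:strong}, so does $P(M)$.
\end{proposition}

Proposition 2 of \cite{BH25} asserts that entry-wise operations also preserve all the axioms. In that generality it is false, and two counterexamples are given after the proof. The following corrected statement holds.

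\begin{proposition}[Entry-wise operations]\label{Prop2}
Let $M$ satisfy (i)--(iv) and $\mathbb E[M_{ii}]=0$. Let $f_{ij}=\overline{f_{ji}}$ be polynomials whose degrees and coefficients are bounded uniformly in $i,j,N$, and put $Y_{ij}=M_{ij}f_{ij}(N|M_{ij}|^2)$. Then $Y$ satisfies (i), and $\mathbb E[Y_{ii}]=\mathcal O(1/N)$. The bounds (ii) and (iv) hold for every family of disjoint \emph{simple} cycles of $Y$, provided that $f_{ii}$ is constant whenever $Y_{ii}$ belongs to the family. If the coefficients of $f_{ij}$ are continuous functions of $(i/N,j/N)$ up to a uniform $o(1)$, then $Y$ satisfies (iii).
\end{proposition}

By multilinearity, the second proposition applies term by term to formal power series $f_{ij}$. The first one gives the estimate on normalized traces $\underline{\mathrm{tr}}=N^{-1}\mathrm{tr}$ announced in \cite{BH25},
\begin{equation}
C_r[\underline{\mathrm{tr}}\,P_1(M),\dots,\underline{\mathrm{tr}}\,P_r(M)]=\mathcal O(N^{2-2r}).
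\end{equation}
Indeed, $r$ diagonal entries whose indices take $q$ distinct values form $q$ disjoint cycles. There are $\mathcal O(N^q)$ such choices of indices, and each contributes $N^{-r}\mathcal O(N^{2-q-r})$. In particular these traces are self-averaging.

Several of our ingredients come from earlier work. Like \cite{BH25}, we start from the formula of Leonov and Shiryaev \cite{LS}. Our key estimate, Eq.~\eqref{eq:count}, is an inequality of Euler type. Its closest relative is the triangle inequality for partitioned permutations, which Collins, Mingo, \'Sniady and Speicher \cite{CMSS} use for unitarily invariant ensembles, and which underlies the formula of Munoz George \cite{MG} for higher order free cumulants of products. We use neither result. The idea of expressing Euler's relation through the rank of a family of closed walks is classical, see \cite{MacLane,BD}. For entry-wise operations, the dominance of one long loop accompanied by pairs appears in \cite{BH25} and in the work of Speicher and Wendel \cite{SW}. The latter also observe, for orthogonally invariant matrices, that repeated entries can increase the order of a cumulant.

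\begin{proof}
Both operations commute with conjugation by diagonal unitary matrices, so they preserve (i). For the other axioms we first estimate a general term in the cumulant expansion.

\subparagraph{Graphical representation.}
To a list of entries we associate the directed multigraph with one edge $i\to j$ for each occurrence of $M_{ij}$. Its vertices are the index values that occur. A set of edges is \emph{balanced} if it enters each vertex as often as it leaves it. A \emph{loop} is the edge set of a directed closed walk that repeats no edge, and it is \emph{simple} if the walk repeats no vertex.

Conjugation by $\mathrm{diag}(e^{i\theta_v})$ multiplies the cumulant of the list by the phase $\exp\big(i\sum_v\theta_v(\mathrm{in}(v)-\mathrm{out}(v))\big)$. By (i), the cumulant therefore vanishes unless the graph is balanced. In that case each connected component is a loop, by Euler's theorem, so (iv) applies with $r$ equal to the number of components.

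\subparagraph{Cumulant formula.}
Let $X_1,\dots,X_k$ be random variables and let $\Gamma=\{\gamma_1,\dots,\gamma_n\}$ be a partition of $\{1,\dots,k\}$. The formula of \cite{LS} reads
\begin{equation}\label{eq:LS}
C_n\Big[\prod_{j\in\gamma_1}X_j,\dots,\prod_{j\in\gamma_n}X_j\Big]=\sum_{\pi:\ \pi\vee\Gamma=1_k}C_\pi,
\qquad C_\pi=\prod_{B\in\pi}C_{|B|}[X_j:j\in B].
\end{equation}
Here $\vee$ is the join of partitions and $1_k$ is the partition with one block. We write $|\pi|$ for the number of blocks of $\pi$.

Let the $X_j$ be entries of $M$, viewed as $k$ edges. We keep only those $\pi$ whose blocks are all balanced, since the other terms vanish. Splitting each block into its connected components gives a partition $\lambda$ of the edges into loops. With $d=|\lambda\vee\Gamma|$ we have
\begin{equation}\label{eq:term}
C_\pi=\mathcal O\big(N^{2|\pi|-|\lambda|-k}\big),\qquad |\lambda|-|\pi|\geq d-1 .
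\end{equation}
The first statement is (iv), multiplied over the blocks of $\pi$. For the second, pass from $\lambda$ to $\pi$ by $|\lambda|-|\pi|$ mergers of two blocks. Each merger lowers the number of blocks of the join with $\Gamma$ by at most one, and this number goes from $d$ to $1$.

\subparagraph{Proof of Proposition \ref{Prop1}: axioms (ii) and (iv).}
A constant term in $P$ only adds a constant to the means of the diagonal entries. By multilinearity it is thus enough to study
\begin{equation}\label{eq:target}
C_n\big[(M^{p_1})_{a_1b_1},\dots,(M^{p_n})_{a_nb_n}\big],\qquad p_l\geq1,
\end{equation}
where the edges $a_l\to b_l$ form $r$ disjoint cycles. Call $a_l,b_l$ the \emph{outer} indices, and expand each power as a sum over \emph{inner} indices. A choice of inner indices gives a graph with $k=p_1+\dots+p_n$ edges, partitioned by $\Gamma$ into $n$ walks, the $l$th going from $a_l$ to $b_l$.

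Apply Eq.~\eqref{eq:LS}, and group the terms according to $\pi$ and to the pattern of equalities among all the indices. The number of groups is bounded independently of $N$. Fix a group, and let $s$ be the number of vertices that are not values of outer indices. The group has at most $N^s$ terms, so its sum is $\mathcal O(N^\omega)$ with
\begin{equation}\label{eq:omega}
\omega=s+2|\pi|-|\lambda|-k .
\end{equation}

To bound $s$, identify the outer vertices of each of the $r$ cycles to a single vertex. The new graph has $k$ edges and $s+r$ vertices, and in it the blocks of both $\lambda$ and $\Gamma$ are closed walks. Let $c$ be its number of components. Each block of $\lambda\vee\Gamma$ lies in one component, and each component contains one of the $r$ identified vertices, so $c\leq\min(d,r)$.

The cycle space of this graph consists of the real functions on the edges whose inflow equals their outflow at every vertex. Its dimension is $k-(s+r)+c$, because the $s+r$ vertex equations satisfy exactly one linear relation per component. It contains the indicator function of every loop. Hence it contains the functions constant on the blocks of $\lambda$, which form a subspace of dimension $|\lambda|$, and those constant on the blocks of $\Gamma$, which form a subspace of dimension $n$. These two subspaces meet in the functions constant on the blocks of $\lambda\vee\Gamma$, a space of dimension $d$. Therefore
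\begin{equation}\label{eq:count}
|\lambda|+n-d\;\leq\;k-(s+r)+c .
\end{equation}
Insert this in Eq.~\eqref{eq:omega}, and use $c\leq d$ and Eq.~\eqref{eq:term}:
\begin{equation}\label{eq:main}
\omega\;\leq\;c+d-2(|\lambda|-|\pi|)-r-n\;\leq\;2-r-n .
\end{equation}
This proves (ii) and (iv).

\subparagraph{Proof of Proposition \ref{Prop1}: axiom (iii).}
Let the edges $a_l\to b_l$ form one simple cycle, so that $c=r=1$. Cut the loops of $\lambda$ at repeated vertices to get a partition $\lambda'$ into simple loops. A block of $\lambda'\vee\Gamma$ is a balanced union of walks of $\Gamma$. The corresponding edges $a_l\to b_l$ form a non-empty balanced subset of a simple cycle, which must be the whole cycle. Thus $|\lambda'\vee\Gamma|=1$. The derivation of Eq.~\eqref{eq:count} is valid for any partition into loops, and for $\lambda'$ it gives $s\leq k+1-n-|\lambda'|$. Hence
\[
\omega\leq1-n-(|\lambda|-|\pi|)-(|\lambda'|-|\pi|).
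\]
In a group with $\omega=1-n$, every block of $\pi$ is therefore a simple loop. By (iii), $N^{k-|\pi|}C_\pi$ is then a product of local free cumulants, up to a uniform $o(1)$. So $N^{n-1}$ times the sum of the group is a Riemann sum in $s$ variables, from which $\mathcal O(N^{s-1})$ points are missing because the vertices are distinct. It differs by a uniform $o(1)$ from an integral over $[0,1]^s$ that depends continuously on $(a_1/N,\dots,a_n/N)\in[0,1]^n$. The list of groups is the same for all choices of distinct $a_l$, and summing over it proves (iii).

\subparagraph{Proof of Proposition \ref{Prop1}: the variant \eqref{eq:strong}.}
Assume that $M$ satisfies Eq.~\eqref{eq:strong}. If the edges $a_l\to b_l$ do not form a single loop, both sides of that equation for $P(M)$ are $o(1)$, by (i) and (iv). Otherwise $c=r=1$, and Eqs.~\eqref{eq:main} and \eqref{eq:term} give $\omega\leq1-n-(|\lambda|-|\pi|)$. With an error $o(N^{1-n})$ in Eq.~\eqref{eq:target}, we may therefore discard the terms with $\lambda\neq\pi$ and replace the cumulant of each block by its leading part from Eq.~\eqref{eq:strong}.

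Now fix $\pi$ and a cyclic order on each block, and sum over all inner indices. Each inner index occurs in the Kronecker deltas once as a row and once as a column, each $a_l$ only as a row, and each $b_l$ only as a column. The deltas thus link the indices into $n$ open chains, joining $b_l$ to $a_{\tau(l)}$ for some permutation $\tau$, and some number $t$ of closed chains of inner indices. The sum is again a Riemann sum, equal to
\[
N^{t+|\pi|-k}\,\big(R(a_1/N,\dots,a_n/N)+o(1)\big)\prod_l\delta_{b_l,a_{\tau(l)}}
\]
with $R$ continuous. Apply Eq.~\eqref{eq:main} to the pattern in which different chains take different values. It has $s=t$ and $\lambda=\pi$, so $t+|\pi|-k\leq2-|\tau|-n$, where $|\tau|$ is the number of orbits of $\tau$. Only $|\tau|=1$ survives. The scaled cumulant of $P(M)$ thus has the form \eqref{eq:strong}, with a continuous coefficient for each $\tau$. Taking the $a_l$ distinct identifies this coefficient with the local free cumulant of $P(M)$, with its arguments ordered by $\tau$.

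\subparagraph{Proof of Proposition \ref{Prop2}.}
By multilinearity, take the $l$th entry to be $N^{m_l}M_{a_lb_l}(M_{a_lb_l}M_{b_la_l})^{m_l}$, and put $m=\sum_lm_l$. Apply Eq.~\eqref{eq:LS} to the $k=n+2m$ factors. No indices are summed this time.

We claim that $|\lambda|\leq r+m$. Consider one of the $r$ simple cycles, of length $h$, carrying $q$ additional pairs of opposite edges. It suffices to show that its $h+2q$ edges form at most $1+q$ loops of $\lambda$. If $h=1$, then $q=0$ by assumption. If $h\geq2$, every loop has at least two edges, which settles $h=2$. If $h\geq3$, give an edge weight $+1$ when it follows the orientation of the cycle and $-1$ otherwise. The total weight is $h$, and the weight of each loop is a multiple of $h$. So some loop has non-zero weight, and hence at least $h$ edges. This leaves room for at most $q$ other loops and proves the claim.

Every block of $\lambda$ or $\Gamma$ stays within one of the cycles, so $d\geq r$. By Eq.~\eqref{eq:term}, the exponent of $N$ in $N^mC_\pi$ is at most
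\begin{equation}\label{eq:entry}
m+2|\pi|-|\lambda|-k=(|\lambda|-m)-2(|\lambda|-|\pi|)-n\leq r-2(r-1)-n=2-r-n .
\end{equation}
This gives (ii) and (iv) in the stated range.

For $r=1$ and $n\geq2$, equality in Eq.~\eqref{eq:entry} forces $|\pi|=|\lambda|=m+1$. By the count above, the blocks of $\pi$ are then $m$ loops of length two and one loop going once around the cycle. All of them are simple. The limit in (iii) is therefore a polynomial in the local free cumulants of $M$ and the limiting coefficients of the $f_{ij}$, and so it is continuous.

For $n=1$ and arbitrary $f_{ii}$, we have to estimate $N^m\mathbb E[M_{ii}^{2m+1}]$. Centering excludes blocks of size one, so $|\pi|\leq m$, and each term is $\mathcal O(N^{m+|\pi|-(2m+1)})=\mathcal O(1/N)$. Thus $\mathbb E[Y_{ii}]=\mathcal O(1/N)$, and (iii) holds with $g_1=0$.
\end{proof}

We close with three examples that explain the form of the statements. Let $W$ be a GUE matrix, normalized by $\mathbb E[W_{ij}W_{kl}]=\delta_{il}\delta_{jk}/N$. It satisfies (i)--(iv) and Eq.~\eqref{eq:strong}, with $g_2=1$ and all other $g_n$ equal to zero.
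\begin{itemize}
\item \emph{The sum over cyclic orders in Eq.~\eqref{eq:strong}.}\\
For $W$, the formula in (iii) holds for all cycles, simple or not. This is no longer so for $A=W^2$. Wick's formula gives $N^2C_3[A_{12},A_{23},A_{31}]\to1$, since exactly one non-zero pairing leaves a free index. On the other hand, $NA_{11}$ is the sum of $N-1$ standard exponential variables and the square of a standard real Gaussian, all independent. Hence $N^2C_3[A_{11},A_{11},A_{11}]=(2(N-1)+8)/N\to2$. In both cases the positions tend to $(0,0,0)$, and the factor $2$ is the number of cyclic orders.

\item \emph{Repeated indices in Proposition \ref{Prop2}.}\\
Take $M=W$ and $f_{ij}(u)=u$. Then $Y_{12}=N^{-1/2}Z|Z|^2$ with $Z$ a standard complex Gaussian, so
\[
C_4[Y_{12},Y_{21},Y_{12},Y_{21}]=N^{-2}\big(6!-2\cdot(3!)^2\big)=648\,N^{-2}.
\]
Axiom (ii) would require $\mathcal O(N^{-3})$.

\item \emph{Diagonal entries in Proposition \ref{Prop2}.}\\
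Take $M=W+(\xi/N)I$, where $\xi$ is an independent standard real Gaussian, and again $f_{ij}(u)=u$. This centered Gaussian ensemble satisfies all the axioms, because the covariances of $W$ change only by $\delta_{ij}\delta_{kl}N^{-2}$. Given $\xi$, the $Y_{ii}$ are independent with common mean $\mu=3\xi/N+\xi^3/N^2$. Joint moments of distinct diagonal entries are thus moments of $\mu$. Since $C_4[\xi,\xi,\xi,\xi]=0$ and $C_4[\xi,\xi,\xi,\xi^3]=6$, we find
\[
C_4[Y_{11},Y_{22},Y_{33},Y_{44}]=C_4[\mu,\mu,\mu,\mu]=648\,N^{-5}+\mathcal O(N^{-6}).
\]
These entries are four disjoint simple cycles, for which axiom (iv) would require $\mathcal O(N^{-6})$.
\end{itemize}

\begin{thebibliography}{9}

\bibitem{BH24}
D.~Bernard and L.~Hruza.
Structured random matrices and cyclic cumulants: A free probability approach.
\emph{Random Matrices: Theory and Applications}, 13(03):2450014, 2024.

\bibitem{BH25}
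D.~Bernard and L.~Hruza.
Addition to ``Structured random matrices and cyclic cumulants: A free probability approach''.
arXiv:2505.21376, 2025.

\bibitem{BD}
H.~Bruhn and R.~Diestel.
MacLane's theorem for arbitrary surfaces.
\emph{J. Combin. Theory Ser. B}, 99:275--286, 2009.

\bibitem{CMSS}
B.~Collins, J.~A.~Mingo, P.~\'Sniady and R.~Speicher.
Second order freeness and fluctuations of random matrices. III: Higher order freeness and free cumulants.
\emph{Doc. Math.}, 12:1--70, 2007.

\bibitem{LS}
V.~P.~Leonov and A.~N.~Shiryaev.
On a method of calculation of semi-invariants.
\emph{Theory Probab. Appl.}, 4(3):319--329, 1959.

\bibitem{MacLane}
S.~Mac~Lane.
A combinatorial condition for planar graphs.
\emph{Fund. Math.}, 28:22--32, 1937.

\bibitem{MG}
D.~Munoz George.
Higher order cumulants of products.
arXiv:2612.32934, 2026.

\bibitem{SW}
R.~Speicher and A.~Wendel.
Entrywise application of non-linear functions on orthogonally invariant matrices.
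arXiv:2412.06943, 2024.

\end{thebibliography}

\end{document}
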